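# Polylogarithmic Regret in Convex Inventory Systems of Bounded Span with Unknown Demand Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the total cost of not knowing the demand density in inventory systems whose one-stage cost is jointly convex in stock, demand and decision. Demands are observed and i.i.d. over time. Their coordinates are independent, with densities on $[0,1]$ lying between known positive bounds; no smoothness is required. The state space is a compact convex subset of $\mathbb R^k$. The finite-horizon value functions, also under time-varying demand laws, are assumed to have bounded span and at most linearly growing Lipschitz constants. We construct an estimation and control policy whose total $\alpha$-discounted cost exceeds the optimal cost for the true density by $O(k^2\log^8\frac2{1-\alpha})$. Over $H$ periods, discounted or not, the excess is $O(k^2\log^8(2H))$. No strong convexity, margin condition or mixing property is assumed. The result covers lost-sales systems with finite storage, lead times and several suppliers.

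**Keywords:** discounted optimality, density estimation, inventory systems, regret, convex dynamic programming

**AMS subject classifications:** 93E20, 62G07, 90B05

## 1. Introduction

An inventory manager (IM) who does not know the demand density has to learn it while running the system. Minjárez-Sosa [14] studies this problem for the model $I_{t+1}=(I_t+q_t-D_t)^+$. He inserts a projected density estimator into value iteration and shows that a limit of the resulting ordering rules is discount optimal. That limit becomes available only after infinitely many observations, whereas the IM pays from the first period. The question left open is how much is lost along the way. This loss is called the regret. It matters most when the discount factor $\alpha$ is close to one, since the optimal cost is then typically of order $1/(1-\alpha)$.

General perturbation bounds are linear in the estimation error [8, 20]. Rates of order $n^{-1/2}$ from $n$ observations, or regret of order $\sqrt H$ in $H$ periods, are known for several inventory models. See [15, 18, 19], and also [2], where only sales are observed. Faster rates have been obtained under additional structure:

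- For the repeated newsvendor problem with a density bounded below, the optimal regret is of order $\log H$ [11, 12].
- For linear systems, fast rates hold with quadratic costs [13], and with strongly convex costs against linear policies [1].
- The closest general results are those of Duan and Wainwright [7] and Wang, Blanchet and Glynn [17]. They assume stability conditions, or growth and margin conditions on the optimal action-value function. Their constants depend on the horizon or the discount factor.

Dependence on the horizon is the main obstacle here. The IM has a single trajectory, so the planning horizon is as long as the sample. A wrong density causes the same error in every planned period, and these errors may reinforce one another.

We show that convexity and a bounded span limit this reinforcement to logarithmic factors. Suppose that the demand is observed and has independent coordinates with densities bounded above and below on $[0,1]$. Under joint convexity (Assumption 2.1) and a span and continuity bound $B$ (Assumption 3.1), our policy $\hat\gamma$ satisfies

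$$V(\hat\gamma,x)-V^*(x)\le CBk^2\log^8\frac{2}{1-\alpha}.$$

Here $k$ is the state dimension, and $C$ depends only on the number of demand coordinates and the density bounds. The benchmark $V^*$ is the optimum over all policies. To our knowledge, no polylogarithmic bound was previously published for a class of this generality. Unlike [14], we require bounded stock and demand, and a positive lower bound on the density.

The proof has three steps. First, the $m$-stage value function becomes jointly convex in the state and the density after a small quadratic correction. Second, its Laplacian with respect to the density is of order $m$ up to logarithms, although $m^2$ pairs of periods contribute to it. Third, value iteration is reorganized so that each dyadic time scale uses its own estimator.

Section 2 describes the model, and Section 3 studies how the value functions depend on the density. Section 4 introduces the estimator. Section 5 defines the policy and states the main results. The remaining proofs are in Section 6, and Section 7 contains final remarks.

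## 2. The inventory model

The state $x_t$ lists the stocks and outstanding orders just before the demand of period $t$. It belongs to a compact convex set $\mathbb X\subset\mathbb R^k$. We fix a norm $|\cdot|$ in which $\mathbb X$ has diameter at most one. Thus $\mathbb X$ contains an $\varepsilon$-net of at most $(3/\varepsilon)^k$ points, for $0<\varepsilon\le1$.

The demands $D_t=(D_t^1,\dots,D_t^d)$ are i.i.d. in $\mathbb S=[0,1]^d$, and their coordinates are independent. The tuple of their densities, $\rho=(\rho^1,\dots,\rho^d)$, is unknown and satisfies

$$0<\underline\rho\le\rho^i(s)\le\overline\rho,\qquad s\in[0,1],\quad i=1,\dots,d, \tag{1}$$

with known constants $\underline\rho,\overline\rho$. Let $\mathcal D$ be the larger set of tuples of densities with values in $[\underline\rho/2,2\overline\rho]$.

After observing $D_t$, the IM chooses $x_{t+1}\in\mathbb X$ and pays $c(x_t,D_t,x_{t+1})$. Infeasible moves have infinite cost.

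**Assumption 2.1** *The known function $c:\mathbb X\times\mathbb S\times\mathbb X\to[0,\infty]$ is lower semicontinuous and jointly convex.*

A policy $\gamma$ specifies each $x_{t+1}$ as a Borel function of $x_0,D_0,\dots,D_t$. For $\alpha\in(0,1]$ and $x_0=x$, put

$$V^{(H)}(\gamma,x)=E\sum_{t=0}^{H-1}\alpha^tc(x_t,D_t,x_{t+1}),\qquad V^{(H)}(x)=\inf_\gamma V^{(H)}(\gamma,x).$$

For $\alpha<1$ and $H=\infty$ we write $V(\gamma,x)$ and $V^*(x)$. The infima include policies that use $\rho$.

**Example 2.2 (Lost sales with lead times and several suppliers)** Let $d=1$ and $x=(x^0,\dots,x^\tau)$, where $x^0$ is on hand and $x^i$ is due in $i$ periods. Let $\mathbb X=\{x\ge0:\sum_i x^i\le\bar I\}$. Facing demand $s$, the IM sells $z\in[0,\min(x^0,s)]$ and orders $q^i\in[0,\bar q^i]$ with lead time $i$, where $\bar q^\tau=\bar I$. The next state

$$y=(x^0-z+x^1,x^2,\dots,x^\tau,0)+q$$

must lie in $\mathbb X$; for $\tau=0$ read $y=x-z+q$. The cost is $c_h(x^0-z)+c_b(s-z)+\sum_ic_iq^i$, with nonnegative coefficients. Its minimum over all $(z,q)$ leading to $y$ satisfies Assumption 2.1.

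Making sales a decision is a standard device [21] and changes nothing. Given any policy, place the same orders and always sell as much as possible. Cumulative sales are then at least as large at every time, and stock is no larger. The new policy is therefore feasible and, by summation by parts, costs no more. For $\tau=0$ we obtain the model of [14] with bounded demand and storage, written in terms of the stock after ordering.

## 3. Dynamic programming under a given density

For a bounded, lower semicontinuous, convex function $v$ and $p\in\mathcal D$, define

$$Gv(x,s)=\min_{y\in\mathbb X}\{c(x,s,y)+\alpha v(y)\},\qquad T_pv(x)=\int_{\mathbb S}Gv(x,s)\prod_ip^i(s^i)\,ds.$$

Let $\mathcal V_n$ consist of the functions $T_{p_1}\cdots T_{p_l}0$ with $0\le l\le n$ and $p_1,\dots,p_l\in\mathcal D$. The span of a function is $\operatorname{sp}f=\sup f-\inf f$.

**Assumption 3.1** *There is $B>0$ such that, for all $n$ and $v\in\mathcal V_n$:*

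*(a) $Gv$ is finite and $\operatorname{sp}Gv\le B$ on $\mathbb X\times\mathbb S$;*

*(b) $|v(x)-v(y)|\le nB|x-y|$ for $x,y\in\mathbb X$.*

In particular, $\operatorname{sp}v\le B$. Span bounds are customary in regret analysis [2, 3]. Ours is required also for time-varying densities.

By standard arguments [9], all these functions are convex and lower semicontinuous. The minimum in $Gv$ is attained by a Borel selector $g_v(x,s)$, which we fix. Moreover, $T_p^mv$ is the optimal $m$-stage cost with terminal cost $v$ under $p$, and these selectors attain it. In particular, $V^{(H)}=T_\rho^H0$.

Part (a) holds for any system that can be emptied and restocked, in the following sense.

**Lemma 3.2** *Suppose that feasible moves always exist and cost at most $\bar c$. Suppose that a state $o$ can be reached from every state in mean time at most $\tau_1$, under every sequence of densities in $\mathcal D$. Suppose also that every state can be reached from $o$ in exactly $\tau_2$ periods, whatever the demands. Then Assumption 3.1(a) holds with $B=\bar c(\tau_1+\tau_2+1)$, for every $\alpha\in(0,1]$.*

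*Proof.* Let $v=T_{p_1}\cdots T_{p_n}0$ and $v_t=T_{p_{t+1}}\cdots T_{p_n}0$, with $v_t=0$ for $t\ge n$. Since $c\ge0$, we have $\alpha^t\min v_t\le\min v$. Starting from $x$, go to $o$, arriving at time $\theta$. Then go to a minimizer of $v_{\theta+\tau_2}$ and continue optimally. This gives $v(x)\le\bar c(\tau_1+\tau_2)+\min v$. Finally, $\alpha\min v\le Gv\le\bar c+\alpha\sup v$. ∎

**Remark 3.3** Example 2.2 satisfies Assumption 3.1, with $B$ independent of $\alpha$ and polynomial in $\tau$, $\bar I$, $1/\underline\rho$ and the cost coefficients.

For (a), take $o=0$. Each demand exceeds $1/2$ with probability at least $\underline\rho/4$. Hence selling without ordering empties the system in mean time at most $\tau+4\lceil2\bar I\rceil/\underline\rho$. Successive orders $y^0,\dots,y^\tau$ from the slowest supplier then produce any state $y$.

For (b), take an optimal policy from $x$ that always sells as much as possible. From $y$, also sell as much as possible and copy its orders. Trim these orders just enough that total stock, including outstanding orders, does not exceed that of the first system; if this is impossible, order nothing. Let $a^+$ and $a^-$ be the sums of the positive and negative parts of $y_t-x_t$. Selling and advancing the pipeline increase neither. Trimming does not increase $a^+$ and, when it occurs, leaves $a^-\le a^+$. Thus both stay below $\|y-x\|_1$, and the extra cost per period is at most $(c_h+c_b)\|y-x\|_1$. Now take $|\cdot|=\|\cdot\|_1/(2\bar I)$.

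From here on, (1) and Assumptions 2.1 and 3.1 are in force. Except in the statement of Theorem 5.2, we scale costs so that $B=1$. The letters $C,C_0,C_1,\dots$ denote constants depending only on $d,\underline\rho,\overline\rho$.

A convex function on $[0,1]$ with span at most one has total variation at most two. Integrate by parts in one demand coordinate at a time, and use that $T_p$ is nonexpansive in the supremum norm. For $v\in\mathcal V_n$ and $p,q\in\mathcal D$, this gives

$$\|T_p^mv-T_q^mv\|_\infty\le2m\sum_i\sup_z\Big|\int_0^z(p^i-q^i)\Big|. \tag{2}$$

We need second-order information as well. Let $N=2^J$ and $M=2^\ell$, with $1\le\ell\le J$, and divide $[0,1]$ into $M$ equal bins. Let $\mathbb H$ be the Euclidean space of tuples $u=(u^1,\dots,u^d)$ of functions that are constant on bins and have integral zero, with $\langle u,h\rangle=\sum_i\int u^ih^i$. Note that $\|u\|_\infty\le\sqrt M\|u\|$. Write $\Delta$ for the Laplacian of $\mathbb H$ and $\tilde\rho$ for the bin averages of $\rho$. Put

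$$\mathcal U=\{u\in\mathbb H:\|u\|_\infty<\underline\rho/4\}.$$

**Theorem 3.4 (Curvature)** *There is a nonnegative quadratic form $\varphi$ on $\mathbb H$ with the following property. For $m=2^j\le N$ and $v\in\mathcal V_{N-m}$, let*

$$F(x,u)=T^m_{\tilde\rho+u}v(x)+m\varphi(u). \tag{3}$$

*(a) $F$ is jointly convex on $\mathbb X\times\mathcal U$.*

*(b) For each $x$, the function $F(x,\cdot)$ has a locally Lipschitz gradient, and $\Delta F(x,\cdot)\le CkJ^3m$ almost everywhere on $\mathcal U$.*

The proof is given in Section 6.

## 4. Density estimation

Let $N=2^J$ with $J\ge1$, and let $n=\lfloor N/J\rfloor\ge N/(2J)$. A constant $C_0\ge1$ will be chosen below. Call $J$ *large* if $n\ge2C_0kJ^4$. In that case let $M$ be the power of two such that

$$\frac{n}{2C_0kJ^4}<M\le\frac n{C_0kJ^4}. \tag{4}$$

From $n$ observations form the tuple $\hat\rho$ of histograms with $M$ bins, and put $\xi=\hat\rho-\tilde\rho\in\mathbb H$. Following the projection idea of [8, 14], our estimator is the $L_2$-projection of $\hat\rho$ on the closed convex set of histograms in $\mathcal D$. The bins are much narrower than is usual in density estimation. The next result shows that functions with a small Laplacian are insensitive to the resulting noise.

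**Theorem 4.1** *The constant $C_0$ can be chosen so that the following holds for every large $J$. Let $R:\mathcal U\to[0,\infty)$ be convex with a locally Lipschitz gradient, and suppose that $R(0)=0$ and $\Delta R\le K$ a.e., where $K>0$. With probability at least $1-N^{-4k-1}$:*

*D.1. $\|2J\xi\|_\infty\le\underline\rho/8$, and hence the estimator equals $\tilde\rho+\xi$.*

*D.2. $R(2J\xi)\le CKkJ^3/n$.*

*Proof.* Let $\sigma^2=C_1kJ^3/n$, where $C_1$ will be chosen independently of $C_0$. By (4), $M\sigma^2\le C_1/(C_0J)$. Since $M\le2^J$, we can take $C_0$ so large that

$$2dM\exp\{-\underline\rho^2/(128M\sigma^2)\}\le1/4. \tag{5}$$

This implies $\sqrt M\sigma\le\underline\rho/8$. Consider the compact convex set

$$\mathcal K=\{u\in\mathbb H:\|u\|_\infty\le\underline\rho/8,\ R(u)\le2K\sigma^2\}$$

and its gauge $\kappa(u)=\inf\{a>0:u\in a\mathcal K\}$. The Hessian of $R$ is positive semidefinite with trace at most $K$, so $R(u)\le K\|u\|^2/2$. Therefore $\mathcal K$ contains the ball of radius $\sigma$. The gauge is sublinear and $(1/\sigma)$-Lipschitz.

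*Gaussian noise.* Run a standard Brownian motion in $\mathbb H$ from zero. Stop it at time $\sigma^2$, or earlier if its supremum norm reaches $\underline\rho/8$. Each bin value has variance rate at most $M$, so by (5) early stopping has probability at most $1/4$. Dynkin's formula, applied to mollifications of $R$, bounds the mean of $R$ at the stopped point by $K\sigma^2/2$.

By Markov's inequality, a standard Gaussian vector $\zeta$ in $\mathbb H$ thus satisfies $P(\sigma\zeta\in\mathcal K)\ge1/2$. So $\kappa(\sigma\zeta)$ has a median at most one. Its variance is at most one by the Gaussian Poincaré inequality. Hence $E\kappa(\zeta)\le2/\sigma$.

*Sampling noise.* Let $I$ range over the $dM$ bins of all coordinates. Let $n_I$ be the number of observations in $I$, and let $e_I$ be the orthogonal projection of $\sqrt M1_I$ on $\mathbb H$. Then $n\xi/\sqrt M$ is a sum of $nd$ independent vectors of the form $e_I-Ee_I$, with $I$ random.

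Symmetrize this sum and replace the random signs by standard Gaussian multipliers. This costs a factor $\sqrt{2\pi}$ in the expectation of $\kappa$. Given the sample, the new sum is Gaussian with covariance at most $\max_In_I$ times the identity. Consequently,

$$E\kappa(\xi)\le\frac{\sqrt{2\pi M}}n\,E\sqrt{\max_In_I}\;E\kappa(\zeta)\le\frac C{\sigma\sqrt n}.$$

Here we used $E\max_In_I\le\log\sum_IEe^{n_I}\le\log(dM)+2\overline\rho n/M\le Cn/M$.

*Concentration.* Let $Y$ be the supremum of the centered empirical means of a separable class of functions, bounded by $b$ and with variances at most $a^2$. Talagrand's inequality [4, Chapter 12] states that, with probability at least $1-e^{-z}$,

$$Y\le2EY+C\big(a\sqrt{z/n}+bz/n\big).$$

Now $\kappa(\xi)$ is the supremum of $\langle h,\xi\rangle$ over the polar of $\mathcal K$, on which $\|h\|\le1/\sigma$. Also, $\langle h,\xi\rangle$ is the centered empirical mean of $s\mapsto\sum_ih^i(s^i)$. Take $a=\sqrt{\overline\rho}/\sigma$, $b=d\sqrt M/\sigma$ and $z=(4k+1)\log N$. Since $Mz\le5n$, with the stated probability

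$$\kappa(\xi)\le C_2\sigma^{-1}\sqrt{kJ/n},$$

where $C_2$ depends on neither $C_0$ nor $C_1$. With $C_1=4C_2^2$ we obtain $2J\xi\in\mathcal K$, which gives D.1 and D.2. ∎

## 5. Estimation and control

Let $J$ be large, and suppose that $N=2^J$ demands have been observed. Take $J$ disjoint groups of $n$ observations, and let $\rho_0,\dots,\rho_{J-1}$ be the corresponding estimators. They are independent and take finitely many values.

We modify the nonstationary value iteration of [10, 14] as follows. Given a terminal function $v$, put $W_0=v$ and, for $1\le r<N$,

$$W_r=T_{\rho_j}^{2^j}W_{r-2^j},\qquad\text{where $2^j$ is the largest power of two dividing $r$.} \tag{6}$$

This requires $NJ/2$ applications of the operators $T_p$. For $j\le J$, let $\Pi_j(v)$ be the following rule for $2^j$ periods: when $r$ periods remain after the current one, choose $x_{t+1}=g_{W_r}(x_t,D_t)$.

The *plan of order $J$* is $\Pi_J(0)$ if $J$ is large. Otherwise it is the myopic rule $g_0$, used for $N$ periods. The policy $\hat\gamma$ is myopic in periods $0$ and $1$. For each $J\ge1$, it follows the plan of order $J$ in periods $2^J,\dots,2^{J+1}-1$, built from $D_0,\dots,D_{2^J-1}$. It uses neither $B$ nor the horizon.

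The accuracy of the estimated value functions is measured by a three-point inequality.

**Theorem 5.1** *Let $J$ be large, $\eta=1/(2J)$, $m=2^j<N$ and $v\in\mathcal V_{N-m}$. Put $w=T_\rho^mv$ and $\hat w=T_{\rho_j}^mv$. Let $\delta_j(v)$ be the least number such that, for all $x,y\in\mathbb X$,*

$$\hat w(\eta x+(1-\eta)y)\le\hat w(x)+(1-\eta)\big(w(y)-w(x)\big)+\delta_j(v). \tag{7}$$

*Then $\delta_j(v)\ge0$ and $E\delta_j(v)\le Ck^2J^6m/N$.*

Our main result is the following.

**Theorem 5.2** *Let $\alpha\in(0,1]$, and suppose that Assumptions 2.1 and 3.1 hold. There is $C=C(d,\underline\rho,\overline\rho)$ such that the following hold for every initial state $x$ and every demand law with independent coordinates satisfying (1).*

*(a) For every $H\ge1$,*

$$V^{(H)}(\hat\gamma,x)-V^{(H)}(x)\le CBk^2\log^8(2H).$$

*(b) If $\alpha<1$,*

$$V(\hat\gamma,x)-V^*(x)\le CBk^2\log^8\frac2{1-\alpha}.$$

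*(c) Suppose that $N=2^J\ge2$ independent observations are available beforehand. Repeating the plan of order $J$ built from them has expected regret at most $CBk^2(1+H/N)\log^7N$ over $H$ periods.*

For $\alpha=1$, part (c) gives a long-run excess cost per period of order $N^{-1}\log^7N$. By Remark 3.3, all three parts apply to Example 2.2, with constants polynomial in the lead time and the storage capacity.

**Remark 5.3** Logarithmic growth is unavoidable already for the repeated newsvendor problem [12]. Without the lower bound in (1), its worst-case error from $n$ observations is of order $n^{-1/2}$ [5].

Joint convexity cannot be weakened to convexity in each variable. Take $\alpha=1$, $\mathbb X=[0,1]$ and $c(x,s,y)=1+x(s-\frac12)$, so that Assumption 3.1 holds with $B=1$. Let $\rho_\pm(s)=1\pm\theta(2s-1)$, with $\theta=1/(4\sqrt H)$. The relative entropy per observation is at most $2\theta^2$. By Pinsker's inequality, the laws of $H$ demands are within $1/4$ in total variation. In each period $t\ge1$, the two regrets add up to $\frac\theta6(E_+x_t+1-E_-x_t)\ge\theta/8$. Every policy therefore has regret at least $(H-1)/(64\sqrt H)$ for one of the two densities.

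## 6. Proofs

### 6.1 Proof of Theorem 3.4(a)

We prove convexity on the larger set where $\|u\|_\infty<\underline\rho/2$. That a positive density creates curvature is familiar from recourse problems [16] and optimal transport [6]. Here we obtain it by writing a convex function as an integral of newsvendor costs.

Let $f$ be continuous and convex on $[0,1]$, and let $z(r)$ minimize $f(s)-rs$. Put $L_r(z,s)=(s-z)^+$ for $r>0$ and $L_r(z,s)=(z-s)^+$ for $r<0$. Integrating over the level sets of $f'$ gives

$$f(s)=\min f+\int_{\mathbb R}L_r(z(r),s)\,dr. \tag{8}$$

If $\operatorname{sp}f\le1$, comparison with the endpoints shows that $z(r)\in A_r$. Here $A_r$ is the part of $[0,1]$ within distance $1/|r|$ of $0$ if $r<0$, and of $1$ if $r>0$.

Take two such functions $f_0,f_1$ of span at most one, with minimizers $z_0(r),z_1(r)$. For $\lambda\in(0,1)$, define

$$f_\lambda(s)=\min\{(1-\lambda)f_0(s_0)+\lambda f_1(s_1):(1-\lambda)s_0+\lambda s_1=s\}.$$

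Then (8) holds for $f_\lambda$, with $z_\lambda=(1-\lambda)z_0+\lambda z_1$ and $\min f_\lambda=(1-\lambda)\min f_0+\lambda\min f_1$.

Let $p_0,p_1\ge\underline\rho/2$ be histogram densities on $[0,1]$. Put

$$u=p_1-p_0,\quad p_\lambda=p_0+\lambda u,\quad U(z)=\int_0^zu,\quad\varepsilon_r=\sup_{A_r}|U|.$$

Write $\Lambda_r(z,p)=\int L_r(z,s)p(s)\,ds$. Then $\partial_z^2\Lambda_r(z,p_\lambda)\ge\underline\rho/2$ a.e., and $\partial_z\Lambda_r(z,u)=U(z)$. Since $p_0=p_\lambda-\lambda u$ and $p_1=p_\lambda+(1-\lambda)u$,

$$\begin{aligned}&(1-\lambda)\Lambda_r(z_0,p_0)+\lambda\Lambda_r(z_1,p_1)-\Lambda_r(z_\lambda,p_\lambda)\\&\qquad\ge\lambda(1-\lambda)\Big[\frac{\underline\rho}4|z_1-z_0|^2-\varepsilon_r|z_1-z_0|\Big]\ge-\lambda(1-\lambda)\frac{\varepsilon_r^2}{\underline\rho}.\end{aligned} \tag{9}$$

We bound $\varepsilon_r$ by the dyadic device of Rademacher and Menshov. Let $I$ range over the dyadic intervals of lengths $2^{-1},\dots,2^{-\ell}$, and write $u(I)=\int_Iu$. For a grid point $z<1$, the interval $[0,z]$ is a union of at most $\ell$ nonoverlapping such intervals. Also, $U$ is linear between grid points and $U(0)=U(1)=0$. Hence, for all $z$,

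$$U(z)^2\le\ell\sum_Iu(I)^2\min\{1,2z/\sup I\}^2.$$

The mirror inequality holds at the other endpoint. Since $\int_0^\infty\min\{1,a/r\}^2dr=2a$, we obtain

$$\frac1{\underline\rho}\int_{\mathbb R}\varepsilon_r^2\,dr\le\varphi_0(u):=\frac{4\ell}{\underline\rho}\sum_I\Big(\frac1{\sup I}+\frac1{1-\inf I}\Big)u(I)^2.$$

Integrating (9) in $r$ now gives

$$\int f_\lambda p_\lambda\le(1-\lambda)\int f_0p_0+\lambda\int f_1p_1+\lambda(1-\lambda)\varphi_0(p_1-p_0). \tag{10}$$

Define $\varphi(u)=\sum_i\varphi_0(u^i)$ on $\mathbb H$. The Laplacian of $u^i(I)^2$ is at most $2|I|$. On each dyadic level, $\sum_I|I|/\sup I\le2\ell$. Therefore

$$\Delta\varphi\le32dJ^3/\underline\rho. \tag{11}$$

We show by induction on $l\le m$ that $T^l_{\tilde\rho+u}v(x)+l\varphi(u)$ is jointly convex. This is clear for $l=0$. If it holds for $l$, then Assumption 2.1, partial minimization and $\alpha\le1$ show that

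$$G(T^l_{\tilde\rho+u}v)(x,s)+l\varphi(u)$$

is convex in $(x,u,s)$. Its sections in $s^1$ are continuous and convex, with span at most one. Let $f_0,f_1$ be the sections at two values of the remaining variables. The section at their convex combination is at most $f_\lambda$.

The last term of (10) is exactly the convexity gap of the quadratic form $\varphi_0$. So integrating against $\tilde\rho^1+u^1$ and adding $\varphi_0(u^1)$ preserves joint convexity. The same argument applies successively to $s^2,\dots,s^d$, and completes the induction. ∎

### 6.2 Proof of Theorem 3.4(b)

For $0\le j\le J$ and a constant $A\ge1$ to be chosen, put

$$\mathcal U_j=\Big\{u\in\mathbb H:\|u\|_\infty<\underline\rho\,\frac{2J-j}{4J}\Big\},\qquad K_j=AkJ^2(J+j)2^j.$$

All these sets contain $\mathcal U$. Let $m=2^j$, $v\in\mathcal V_{N-m}$, $u\in\mathcal U_j$ and $p=\tilde\rho+u$. Freeze the $m$-stage policy, given by our selectors, that is optimal for $p$ with terminal cost $v$. Let $Q_m^v(x;h)$ be its expected cost from $x$, including the terminal cost, when the density is $p+h$.

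The costs along this policy are bounded, so $Q_m^v(x;h)$ is a polynomial in $h\in\mathbb H$. For small $h$,

$$F(x,u+h)\le Q_m^v(x;h)+m\varphi(u+h),\quad\text{with equality at }h=0. \tag{12}$$

Since $F(x,\cdot)$ is convex, it is differentiable at $u$, with the same gradient as the right side. The Hessian of the right side at $0$ is positive semidefinite. We prove by induction on $j$ that, for all such $v,u,x$,

$$\Delta Q_m^v(x;0)+m\Delta\varphi\le K_j. \tag{13}$$

*Consequences of (13).* If (13) holds at level $j$, the Hessian just mentioned is at most $K_j$ times the identity. A continuous function on an interval is concave if each interior point admits a smooth upper support with nonpositive second derivative at that point. Applying this to $F(x,\cdot)-K_j\|\cdot\|^2/2$ along segments gives

$$0\le F(x,u+h)-F(x,u)-\langle\nabla F(x,u),h\rangle\le\tfrac12K_j\|h\|^2,\qquad u,u+h\in\mathcal U_j. \tag{14}$$

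Thus the gradient is locally Lipschitz. At points of twice differentiability, (12) gives $\Delta F\le K_j\le2AkJ^3m$. It therefore suffices to prove (13).

*The case $j=0$.* The polynomial $Q_1^v$ is affine in each $h^i$ separately, so its Laplacian vanishes. By (11), it is enough to take $A\ge32d/\underline\rho$. This also ensures $2^j\Delta\varphi\le K_j$ for every $j$.

*Doubling the horizon.* Assume (13) at level $j<J$. Let $v\in\mathcal V_{N-2m}$, $u\in\mathcal U_{j+1}$, $p=\tilde\rho+u$ and $w=T_p^mv$. The first half of the frozen $2m$-stage policy is the frozen $m$-stage policy with terminal cost $w$. Let $X$ be the state it reaches. With expectations taken under $p$,

$$Q_{2m}^v(x;h)=Q_m^w(x;h)+\alpha^mE\Big[\big(Q_m^v(X;h)-w(X)\big)\prod_{t<m}\prod_i\Big(1+\frac{h^i(D_t^i)}{p^i(D_t^i)}\Big)\Big].$$

The first factor in the expectation vanishes at $h=0$. Put

$$\psi_y=\nabla Q_m^v(y;0)\in\mathbb H,\qquad Z(y)=\sum_{t<m}\sum_i\frac{\psi_y^i(D_t^i)}{p^i(D_t^i)}.$$

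Taking Laplacians at $0$, we find

$$\begin{aligned}\Delta Q_{2m}^v(x;0)+2m\Delta\varphi&=\big[\Delta Q_m^w(x;0)+m\Delta\varphi\big]+\big[\alpha^mE\Delta Q_m^v(X;0)+m\Delta\varphi\big]+2\alpha^mEZ(X)\\&\le2K_j+2\alpha^mEZ(X).\end{aligned} \tag{15}$$

Indeed, the second bracket is a convex combination of $m\Delta\varphi$ and $E\Delta Q_m^v(X;0)+m\Delta\varphi$.

*The span controls the gradients.* Let $F$ be the function (3) for this $v$ and horizon $m$. For two states $y,y'$, let

$$\chi=\psi_y-\psi_{y'}=\nabla F(y,u)-\nabla F(y',u).$$

Apply (2) in the directions $M(1_I-1_{I'})$, where $I,I'$ are bins of one coordinate. It shows that $\operatorname{sp}\psi_y^i\le2m$. Since $\int\psi_y^i=0$, we get $\|\chi\|_\infty\le4m$.

Hence $h=\chi/K_j$ has supremum norm at most $\underline\rho/(4J)$, and $u+h\in\mathcal U_j$. Use the lower bound in (14) at $y$ and the upper bound at $y'$. By Assumption 3.1,

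$$\frac{\|\chi\|^2}{2K_j}\le\big[F(y,u+h)-F(y',u+h)\big]-\big[F(y,u)-F(y',u)\big]\le2\min\{1,N|y-y'|\}. \tag{16}$$

*The cross term.* For each fixed $y$ we have $EZ(y)=0$, because $\int\psi_y^i=0$. Consequently,

$$EZ(X)\le E\sup_y\,[Z(y)-Z(x)].$$

Each difference $Z(y)-Z(x)$ is a sum of independent centered variables bounded by $b=8m/\underline\rho$. By (16), its variance is at most $a^2=8mK_j/\underline\rho$. By Bernstein's inequality, the expected maximum of $\nu$ such sums is at most $a\sqrt{2\log\nu}+b\log\nu$ [4, Chapter 2].

Apply this to an $N^{-3}$-net of $\mathbb X$, for which $\log\nu\le CkJ$. If $|y-y'|\le N^{-3}$, then (16) and $m,M\le N$ give

$$|Z(y)-Z(y')|\le Cm\sqrt{MK_j}/N\le C\sqrt{mK_j}.$$

It follows that

$$EZ(X)\le C\big(\sqrt{kJmK_j}+kJm\big)\le C_3\sqrt A\,kJ^2m,$$

with $C_3$ independent of $A$. Since $K_{j+1}=2K_j+2AkJ^2m$, inequality (15) proves (13) at level $j+1$ once $A\ge C_3^2$. ∎

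### 6.3 Proof of Theorem 5.1

Taking $x=y$ in (7) gives $\delta_j(v)\ge0$. The span bound gives $\delta_j(v)\le2$.

Let $\xi$ be the histogram error of group $j$, let $F$ be as in (3), and put

$$R_x(u)=F(x,u)-F(x,0)-\langle\nabla F(x,0),u\rangle.$$

By Theorem 3.4, Theorem 4.1 applies to $R_x$ with $K=CkJ^3m$. Take an $N^{-2}$-net of $\mathbb X$ with at most $N^{4k}$ points. With probability at least $1-1/N$, D.1 holds and D.2 holds at every net point. On this event define

$$S(x)=\eta F(x,\xi/\eta)+(1-\eta)F(x,0)-F(x,\xi)=\eta R_x(\xi/\eta)-R_x(\xi).$$

At net points, $S(x)\le Ck^2J^5m/n$. By Assumption 3.1(b), $S$ is $2N$-Lipschitz. The bound therefore holds everywhere after adding $2/N$. Joint convexity gives

$$\begin{aligned}F(\eta x+(1-\eta)y,\xi)&\le\eta F(x,\xi/\eta)+(1-\eta)F(y,0)\\&=F(x,\xi)+(1-\eta)\big(F(y,0)-F(x,0)\big)+S(x).\end{aligned}$$

By D.1, $F(\cdot,\xi)=\hat w+m\varphi(\xi)$, and the term $m\varphi(\xi)$ cancels from the two sides. By (2), $\|F(\cdot,0)-w\|_\infty\le2md\overline\rho/M$. Including the exceptional event, we obtain

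$$E\delta_j(v)\le\frac{Ck^2J^5m}n+\frac{4md\overline\rho}M+\frac4N.$$

The result follows from (4) and $n\ge N/(2J)$. ∎

### 6.4 Proof of Theorem 5.2

*One plan.* Let $J$ be large. Hold the estimators fixed and run $\Pi_j(v)$ on fresh demands with density $\rho$. With $m=2^j$, define

$$r_j(v)=\sup_x\Big\{E_x\Big[\sum_{t<m}\alpha^tc(x_t,D_t,x_{t+1})+\alpha^mv(x_m)\Big]-T_\rho^mv(x)\Big\}\ge0.$$

For fixed $v$, this depends only on $\rho_0,\dots,\rho_{j-1}$. Clearly $r_0(v)=0$.

Let $v\in\mathcal V_{N-2m}$, $w=T_\rho^mv$ and $\hat w=T_{\rho_j}^mv$. By (6), the rule $\Pi_{j+1}(v)$ consists of $\Pi_j(\hat w)$ followed by $\Pi_j(v)$.

Start two systems at $x$ with the same demands. The first follows $\Pi_j(\hat w)$, with expected running cost $a$ and final state $X$. The second follows the $\rho$-optimal $m$-stage policy for the terminal cost $w$, with expected running cost $b$ and final state $Y$. Averaging the trajectories with weights $\eta$ and $1-\eta$ defines another policy. Convexity of $c$ and (7) give

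$$\begin{aligned}T_\rho^m\hat w(x)&\le\eta a+(1-\eta)b+\alpha^mE_x\hat w(\eta X+(1-\eta)Y)\\&\le\big[a+\alpha^mE_x\hat w(X)\big]-(1-\eta)\big[a+\alpha^mE_xw(X)-T_\rho^mw(x)\big]+\delta_j(v).\end{aligned}$$

Here we used $T_\rho^mw(x)=b+\alpha^mE_xw(Y)$. The first bracket is at most $T_\rho^m\hat w(x)+r_j(\hat w)$. The second half of $\Pi_{j+1}(v)$, started at $X$, costs at most $w(X)+r_j(v)$. Since $T_\rho^mw=T_\rho^{2m}v$,

$$r_{j+1}(v)\le\frac{r_j(\hat w)+\delta_j(v)}{1-\eta}+r_j(v). \tag{17}$$

Now average over the estimators, and put $\bar r_j=\sup\{Er_j(v):v\in\mathcal V_{N-2^j}\}$. The function $\hat w$ belongs to $\mathcal V_{N-m}$ and is independent of $\rho_0,\dots,\rho_{j-1}$. Thus $Er_j(\hat w)\le\bar r_j$; this is the reason for using one estimator per time scale. By (17) and Theorem 5.1,

$$\frac{\bar r_{j+1}}{2^{j+1}}\le\frac1{1-\eta}\Big(\frac{\bar r_j}{2^j}+\frac{Ck^2J^6}N\Big).$$

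As $(1-\eta)^{-J}\le2$, we conclude that $\bar r_J\le Ck^2J^7$.

If $J$ is not large, then $N\le4C_0kJ^5$. The myopic rule loses at most one per period, because $\operatorname{sp}G0\le1$. In both cases, therefore, there is a function $r$ of the data such that

$$\text{the plan of order $J$ has expected cost at most }V^{(N)}(x)+r\text{ from every }x,\qquad Er\le Ck^2J^7. \tag{18}$$

Because the bound is uniform in $x$, the initial state of the plan may depend on the data.

*Joining the plans.* Suppose that a plan starts at time $t$ and that $t+N\le H$. By the span bound, for all $x,y$,

$$V^{(H-t)}(x)\ge V^{(N)}(x)+\alpha^NV^{(H-t-N)}(y)-1.$$

By (18), the contribution of this plan to the total cost is at most

$$E\big[\alpha^tV^{(H-t)}(x_t)-\alpha^{t+N}V^{(H-t-N)}(x_{t+N})\big]+C\alpha^tk^2J^7. \tag{19}$$

The two initial myopic periods satisfy the same inequality with a constant last term. If a plan ends at time $H$, the expectations in (19) telescope to $V^{(H)}(x)$.

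For any other $H$, let $H'>H$ be the next time at which a plan ends. For every policy $\gamma$,

$$V^{(H')}(\gamma,x)\ge V^{(H)}(\gamma,x)+\alpha^H\inf V^{(H'-H)},\qquad V^{(H')}(x)\le V^{(H)}(x)+\alpha^H\sup V^{(H'-H)}.$$

So the regret at $H$ exceeds the regret at $H'$ by at most one. Altogether,

$$V^{(H)}(\hat\gamma,x)-V^{(H)}(x)\le C+Ck^2\sum_{J\ge1:\ 2^J\le2H}\alpha^{2^J}J^7. \tag{20}$$

This proves (a).

For (b), use $V^{(H)}\le V^*$ and let $H\to\infty$ in (20), by monotone convergence. Since $\alpha^{2^J}\le e^{-(1-\alpha)2^J}$, the series is at most $C\log^8\frac2{1-\alpha}$.

For (c), sum (19) over $\lceil H/N\rceil$ plans of order $J$, and pass from the horizon $N\lceil H/N\rceil$ to $H$ as above. Restoring the scale of the costs gives the factor $B$ in all three bounds. ∎

## 7. Concluding remarks

For convex systems satisfying Assumption 3.1, with observed independent demand coordinates satisfying (1), the total cost of learning is polylogarithmic in the effective horizon. The proof needs no description of the optimal policy, which is useful with lead times or several suppliers. It also does not require the optimally controlled system to forget its initial state. Inequality (16) replaces that property: convexity and the span bound already limit how much the sensitivity to the density can vary between states.

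We do not claim that the exponent $8$ or the factor $k^2$ is optimal. As in [14], the dynamic programming operator is evaluated exactly, so the result concerns information and not running time. Dependent demand coordinates, unbounded demand and censored observations are not covered. We also do not know whether Theorem 5.2 holds when a single estimator is used at all time scales.
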